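\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Plan}{\mathrm{Plan}}

\title{Multi-Anchor Regularized Natural Policy Gradient:\\ The Optimal $\tilde O(1/T^3)$ Rate for Smooth\\ Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a known $\beta$-smooth concave function of the $m$ reward values of a discounted Markov decision process (MDP). With exact gradients, Zhou et al.\ obtained an optimality gap of $\tilde O(1/T)$ after $T$ natural policy gradient steps. We give a method that uses the same steps and returns a single softmax policy with gap $\tilde O(1/T^3)$. This also surpasses the $1/T^2$ rate associated with Nesterov acceleration. The bound needs no coverage or ergodicity, is independent of the number of states, and is polylogarithmic in the numbers of actions and objectives. We prove a matching lower bound for all randomized algorithms. For a fixed discount factor, the number of policy evaluations needed for accuracy $\epsilon$ is therefore $\tilde\Theta(\min\{m,(\beta/\epsilon)^{1/3}\})$. Computation between evaluations is not counted.
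\end{abstract}

\section{Introduction}
An agent with several reward functions needs a criterion for comparing value vectors $v^\pi=(V_1^\pi(\rho),\dots,V_m^\pi(\rho))$. A basic choice is a smooth concave scalarization $F$, which leads to the problem
\begin{equation}\label{eq:problem}
F^*:=\max_\pi F(v^\pi).
\end{equation}
Proportional fairness is modeled by a sum of shifted logarithms. Hard constraints and max-min trade-offs also take the form \eqref{eq:problem} after smoothing.

Zhou, Liu, Kalathil, Kumar and Tian \cite{zhou} introduced the anchor-changing regularized natural policy gradient (ARNPG) framework for these criteria. Let $F$ be $\beta$-smooth in $\|\cdot\|_\infty$. Their Theorem~1 and Corollary~1 give the gap
\[
\tilde O\Big(\frac{\beta}{(1-\gamma)^5\,T}\Big)
\]
after $T$ natural policy gradient (NPG) steps, with no assumption on the MDP. We know of no published guarantee for \eqref{eq:problem} with a better exponent of $T$ that avoids polynomial dependence on the numbers of states, actions and objectives.

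ARNPG emulates a first-order method in the space of state-action visitations. In this $\ell_1$ geometry, black-box first-order methods cannot beat $1/T^2$ by more than logarithmic factors \cite{guzman}. Problem \eqref{eq:problem} is not a black box, however. The designer knows $F$, and only the MDP has to be probed. We show that this changes the optimal exponent to $3$.

\medskip\noindent\textbf{Main contributions}
\begin{enumerate}
\item Section~\ref{sec:framework} develops a multi-anchor regularized NPG (MARNPG) method. It keeps the inner loop of \cite{zhou} and changes how the reward weights are selected.
\item Theorem~\ref{thm:main} shows that the last policy of MARNPG has gap
\[
\tilde O\Big(\frac{\beta}{(1-\gamma)^7\,T^3}\Big).
\]
Up to logarithms, this is the bound of \cite{zhou} divided by $((1-\gamma)T)^2$. A single inner loop already takes $1/(1-\gamma)$ steps, so the divisor is always at least one.
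\item Theorem~\ref{thm:lower} shows that the exponent $3$ is optimal, even for randomized algorithms and MDPs with one state.
\end{enumerate}
As in \cite{zhou}, $T$ counts NPG steps. Our outer loop is much more expensive than theirs. It uses $F$ globally and computes expectations under log-concave densities in at most $m+1$ dimensions. These computations do not involve the MDP, and we do not bound their running time.

\subsection{Related works}
For smooth concave utilities, $1/T$-type rates are also known for policy gradient under conditions on the parameterization \cite{zhang}, and for Frank--Wolfe methods with a planner \cite{hazan}. The sample-based setting, which we do not treat, is studied in \cite{ganesh}. For constrained MDPs (CMDPs), entropy-regularized dual methods appear in \cite{ying,li}. Gladin et al.\ \cite{gladin} apply a cutting-plane method to the dual and need $\tilde O(m)$ inner loops under ergodicity. Lu et al.\ \cite{lu} obtain a single $\epsilon$-optimal policy in $\tilde O(\epsilon^{-2})$ steps without coverage. From these works we take the regularized dual and the recovery of a policy from an accurate dual point.

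The closest work in technique is that of Karmarkar, O'Carroll and Sidford \cite{kos1,kos2}. They solve zero-sum matrix games, which are one-state max-min problems, with $\tilde O(\epsilon^{-2/3})$ matrix-vector products; see \cite{kornowski,wu} for lower bounds. We borrow three ideas from them. A bounded matrix has small Frobenius norm in local norms. A step that fails to make progress can be charged to that norm. Several anchors can control the movement of the iterates at all time scales. Their method optimizes over an explicit model of the payoff matrix, which does not directly carry over when the set of visitations is unknown. Our center rule and determinant argument replace that model.

Cubic rates are known in two other settings: Euclidean quadratics with bounded Hessian trace \cite{liu}, and Euclidean-smooth functions on an $\ell_1$ ball \cite{ouyang,martinez,loginov}. Neither covers \eqref{eq:problem} with a size-independent bound. In particular, the Euclidean smoothness of the objective in the visitation can be proportional to $|\Sc||\Ac|$.

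Our lower bound follows the hidden random matrix method \cite{braverman,derezinski,shamir}. The determinant of a Haar orthogonal matrix, and the fixed vector that it can force, were used for quantum query lower bounds in \cite{augustino,rzhang}.

\section{Preliminaries}\label{sec:prelim}
\textbf{System model}~~The MDP $(\Sc,\Ac,P,\rho,\gamma,r_{1:m})$ is finite, with rewards $r_i:\Sc\times\Ac\to[0,1]$. Put
\[
H=\frac1{1-\gamma},\qquad \bar H=H(1+\log|\Ac|),\qquad \Xc=[0,H]^m .
\]
Let $d^\pi\in\Delta(\Sc\times\Ac)$ be the discounted state-action visitation of a stationary policy $\pi$ started from $\rho$. Then $v_i^\pi=H\ip{r_i}{d^\pi}$. The visitations form a compact convex set \cite{altman}. The criterion $F$ is concave and differentiable on $\Xc$, and
\[
\|\nabla F(u)-\nabla F(v)\|_1\le\beta\|u-v\|_\infty,\qquad \|\nabla F(v)\|_1\le L\qquad(u,v\in\Xc).
\]
We take $L\ge\beta H$ without loss of generality. The constant $L$ will enter only through logarithms.

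\medskip\noindent\textbf{Policy evaluations}~~An \emph{evaluation} takes a policy $\pi$, weights $\lambda\in\Rb^m$ and a function $c:\Sc\times\Ac\to\Rb$. It returns $v^\pi$, together with $Q^\pi_{\tilde r}$ and $V^\pi_{\tilde r}(\rho)$ for the single reward $\tilde r=\ip{\lambda}{r_{1:m}}+c$. One regularized softmax NPG step costs one evaluation. The kernel and the rewards are otherwise unknown.

\medskip\noindent\textbf{Notations}~~Write $D(p\|w)=\sum_ip_i\log(p_i/w_i)$, also for unnormalized $w$, and $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Probability vectors satisfy $\frac12\|p-q\|_1\le h(p,q)\le\sqrt{D(p\|q)}$. In particular,
\begin{equation}\label{eq:vh}
\|v^\pi-v^{\pi'}\|_\infty\le H\,h(d^\pi,d^{\pi'}).
\end{equation}
Let $D_{d^\pi}(\pi\|\pi')=\sum_{s,a}d^\pi(s,a)\log\frac{\pi(a|s)}{\pi'(a|s)}$. With $\pi_{\rm u}$ the uniform policy, set $\Rc(\pi)=HD_{d^\pi}(\pi\|\pi_{\rm u})\in[0,\bar H]$. This is a continuous function of $d^\pi$, and it is convex by the log-sum inequality. The notation $\tilde O$ hides powers of logarithms of $m$, $|\Ac|$, $H$ and the relative accuracy.

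\medskip\noindent\textbf{Inner loop}~~For $\alpha>0$ define
\[
U_\alpha(\pi,\lambda)=\ip{\lambda}{v^\pi}-\alpha\Rc(\pi).
\]
Let $\Plan_{\alpha,\delta}(\lambda)$ be the softmax policy obtained from $\pi_{\rm u}$ by
\begin{equation}\label{eq:micro}
\big\lceil H\log(1+5H^2\|\lambda\|_1/\delta)\big\rceil+1
\end{equation}
NPG steps on $U_\alpha(\cdot,\lambda)$ with step size $(1-\gamma)/\alpha$. This is the InnerLoop of \cite{zhou} with the uniform anchor. Proposition~1 of \cite{zhou}, which builds on \cite{cen}, states that $\hat\pi=\Plan_{\alpha,\delta}(\lambda)$ satisfies
\[
U_\alpha(\hat\pi,\lambda)\ge U_\alpha(\pi,\lambda)+\alpha HD_{d^\pi}(\pi\|\hat\pi)-\delta\qquad\text{for all }\pi .
\]
By Lemma~\ref{lem:kl} in Appendix~\ref{app:support}, this implies
\begin{equation}\label{eq:fund}
U_\alpha(\hat\pi,\lambda)\ge U_\alpha(\pi,\lambda)+\alpha h^2(d^\pi,d^{\hat\pi})-\delta\qquad\text{for all }\pi .
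\end{equation}
A \emph{macro step} is a call of $\Plan$, followed by one evaluation that supplies $v^{\hat\pi}$ and $U_\alpha(\hat\pi,\lambda)$.

\section{Multi-anchor regularized natural policy gradient}\label{sec:framework}
\textbf{Dual problem}~~Fix an integer $I\ge1$, which will be the number of stages. Put $\bar\beta=(I+1)\beta$ and $\epsilon_0=2^{-I-1}\beta H^2$. Define the finite convex functions
\begin{align*}
\psi(\lambda)&=\max_{u\in\Xc}\Big\{F(u)-\ip{\lambda}{u}+\|\lambda-\nabla F(u)\|_1^2/\bar\beta\Big\},&
G_\alpha(\lambda)&=\max_\pi U_\alpha(\pi,\lambda).
\end{align*}
The quadratic term in $\psi$ gives the dual quadratic growth even though $F$ is smooth only on $\Xc$. Let
\[
F^*_\alpha=\max_\pi\{F(v^\pi)-\alpha\Rc(\pi)\},\qquad \gap_\alpha(\lambda)=\psi(\lambda)+G_\alpha(\lambda)-F_\alpha^* .
\]

One \emph{stage} starts from $\lambda^\circ$ with $\gap_\alpha(\lambda^\circ)\le7\sigma$ and aims for a gap of $3\sigma$. Given an integer $k\ge2$, it uses the parameters
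\begin{equation}\label{eq:params}
\begin{gathered}
n=2m,\qquad R=\sqrt{7\bar\beta\sigma},\qquad M=8+4RH/\sigma,\qquad \ell=\log(n(k+1)M),\\
N=\lceil9k\ell\rceil,\qquad J=\lceil\log_2N\rceil,\qquad
\delta=\min\Big\{\frac{\sigma}{4N},\frac{\alpha\sigma^2}{128N^2R^2H^2}\Big\}.
\end{gathered}
\end{equation}
Parameterize the $\ell_1$ ball of radius $R$ about $\lambda^\circ$ by $\lambda(p)=\lambda^\circ+R(p_{1:m}-p_{m+1:n})$ with $p\in\Delta([n])$. The stage searches the compact convex set
\[
Z=\{(p,\zeta):\ p\in\Delta([n]),\ \psi(\lambda(p))\le\zeta\le\psi(\lambda^\circ)+RH+\sigma\}.
\]
Interiors of subsets of $Z$ are taken in the affine space $\{(p,\zeta):\sum_ip_i=1\}$. Since $\psi$ is continuous and $\lambda(\mathbf 1/n)=\lambda^\circ$, the set $Z$ has nonempty interior. For $z=(p,\zeta)$ write
\[
\lambda(z)=\lambda(p),\qquad \Plan(z)=\Plan_{\alpha,\delta}(\lambda(p)),\qquad \Lc(\pi,z)=\zeta+U_\alpha(\pi,\lambda(p)).
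\]
The function $\Lc(\pi,\cdot)$ is affine. Its linear part is $\zeta+\ip{g}{p}$ with $g=R(v^\pi,-v^\pi)$.

\medskip\noindent\textbf{Center rule}~~The rule acts like the center-of-gravity method along a few stored directions and like an entropic level method along the others; see \cite{bubeck,lan} for these classical methods. It maintains three objects:
\begin{itemize}
\item a compact convex set $C\subseteq Z$, initially $Z$;
\item a vector $\omega\in[1/n,1]^n$, initially $\mathbf 1/n$;
\item stored vectors $f_1,\dots,f_j\in\Rb^n$, initially none, with $\mathbf 1,f_1,\dots,f_j$ linearly independent.
\end{itemize}
Let $B(p,\zeta)=(\zeta,\ip{f_1}{p},\dots,\ip{f_j}{p})\in\Rb^{j+1}$. For $w\in(0,\infty)^n$ and $u\in BC$ put
\begin{equation}\label{eq:fiber}
\varphi_{C,w}(u)=\min\{D(p\|w):\ (p,\zeta)\in C,\ B(p,\zeta)=u\}.
\end{equation}
Take $w_i=1/\omega_i$, and let $z(u)$ be the minimizer, which is unique and hence Borel in $u$. If $C$ has nonempty interior, then $BC$ has positive volume. The \emph{center} is
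\[
\bar z=(\bar p,\bar\zeta)=\Eb_{u\sim\nu}\,z(u)\in C,\qquad \nu(du)\propto e^{-k\varphi_{C,w}(u)}\,du\ \text{ on }BC.
\]
On receiving $g\in\Rb^n$, the rule tests whether some $p'\in\Delta([n])$ satisfies
\begin{equation}\label{eq:test}
D(p'\|\bar p)\le2/k,\qquad \ip{f_i}{\bar p-p'}=0\ \ (i\le j),\qquad \ip{g}{\bar p-p'}\ge\sigma .
\end{equation}
\begin{itemize}
\item If so, it \emph{stores}: $f_{j+1}\leftarrow g$ and $\omega\leftarrow\max(\omega,\bar p)$ coordinatewise. By \eqref{eq:test}, linear independence is preserved.
\item If not, it \emph{cuts}: $C\leftarrow\{(p,\zeta)\in C:\ \zeta-\bar\zeta+\ip{g}{p-\bar p}\le-\sigma\}$.
\end{itemize}

\noindent\textbf{Line search}~~Given an anchor $\bar y\in Z$ and a center $z$, let
\[
y(\theta)=\bar y+\theta(z-\bar y),\qquad \pi^\theta=\Plan(y(\theta)),\qquad \chi(\theta)=\Lc(\pi^\theta,z)-\Lc(\pi^\theta,\bar y).
\]
The procedure $\mathrm{Search}(\bar y,z)$ returns $(y(\theta),\pi^\theta)$ for the following $\theta$. If $\chi(0)\ge0$, it takes $\theta=0$. Otherwise, if $\chi(1)\le0$, it takes $\theta=1$. In the remaining case it bisects $[0,1]$, maintaining $\chi(\theta_-)<0\le\chi(\theta_+)$, until $\theta_+-\theta_-\le\delta/(RH)$, and takes $\theta=\theta_+$.

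Algorithm~\ref{alg:stage} uses as its anchor an average of earlier iterates at all dyadic lags.

\begin{algorithm}[ht]
\caption{Stage$(\lambda^\circ,\sigma,\alpha,k)$}\label{alg:stage}
\textbf{Initialize} the center rule, $y_0=(\mathbf 1/n,\psi(\lambda^\circ))$, $\pi_0=\Plan(y_0)$, and $(y_t,\pi_t)=(y_0,\pi_0)$ for $t<0$\\
\For{$t=1,\dots,N$}{
Let $z_t$ be the center and $\bar y_t=\sum_{j=0}^J2^{-j}y_{t-2^j}\big/\sum_{j=0}^J2^{-j}$\\
$(y_t,\pi_t)\leftarrow\mathrm{Search}(\bar y_t,z_t)$\\
Pass $g_t=R(v^{\pi_t},-v^{\pi_t})$ to the center rule\\
Leave the loop if $k$ vectors are stored or $C$ has empty interior
}
\textbf{Return} $\lambda(y_t)$ for an index $t\ge0$ with the smallest $\Lc(\pi_t,y_t)$
\end{algorithm}

\subsection{Theoretical guarantee of one stage}
\begin{proposition}\label{prop:stage}
Let $2\epsilon_0\le\sigma\le\beta H^2$ and $\gap_\alpha(\lambda^\circ)\le7\sigma$. Put $\Gamma=16(J+1)^2\sigma/\alpha$. Suppose that
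\begin{equation}\label{eq:kcond}
k>m\qquad\text{or}\qquad (k-1)^3>2800\,\ell\,\bar\beta H^2\,\Gamma(1+\Gamma)/\sigma .
\end{equation}
Then Algorithm~\ref{alg:stage} returns $\lambda$ with $\gap_\alpha(\lambda)\le3\sigma$, using $O(N\log(2RH/\delta))$ macro steps.
\end{proposition}

\noindent\textit{Proof idea.} The full proof is in Appendix~\ref{app:stage}. If the stage fails, a potential argument shows that the rule stores $k$ vectors. Pairing their increments with the witnesses in \eqref{eq:test} gives a triangular matrix whose diagonal entries are at least $\sigma$. The dyadic anchors limit the movement of the visitations $d^{\pi_t}$. As a result, the same matrix is a product of \emph{three} matrices with controlled Frobenius norms. Each factor contributes $k^{-1/2}$ to the geometric mean of the singular values. This produces the cube in \eqref{eq:kcond}.

\section{Theoretical applications}\label{sec:apps}
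\subsection{Smooth concave scalarization function}
Fix $0<\epsilon\le\beta H^2$ and set
\[
\kappa=\frac{\beta H^2\bar H^2}{\epsilon},\qquad \iota=\log\frac{4m\bar HLH}{\epsilon},\qquad k=1+\min\{m,\lceil c_0\iota^2\kappa^{1/3}\rceil\},
\]
where $c_0$ is a sufficiently large absolute constant. Let
\[
\sigma_i=2^{-i}\beta H^2,\qquad \alpha_i=\max\{\sigma_i,\epsilon/2\}/\bar H,
\]
and let $I$ be the least index with $\sigma_I\le\epsilon^3/(32\bar HL^2H^2)$.

\begin{algorithm}[ht]
\caption{MARNPG}\label{alg:main}
\textbf{Initialize} $\lambda_0=\nabla F(0)$\\
\For{$i=1,\dots,I$}{$\lambda_i\leftarrow\mathrm{Stage}(\lambda_{i-1},\sigma_i,\alpha_i,k)$}
\textbf{Return} $\hat\pi=\Plan_{\alpha_I,\sigma_I}(\lambda_I)$
\end{algorithm}

\begin{theorem}\label{thm:main}
For every finite MDP and every initial distribution, Algorithm~\ref{alg:main} returns a softmax policy with $F^*-F(v^{\hat\pi})\le\epsilon$. It uses $O(k\iota^3)$ macro steps. The total number of evaluations, and hence of NPG steps, is at most
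\[
T=O\Big(H\min\big\{m\,\iota^4,\ \kappa^{1/3}\iota^6\big\}\Big)
=\tilde O\Big(\frac1{1-\gamma}\min\Big\{m,\Big(\frac{\beta}{(1-\gamma)^4\epsilon}\Big)^{1/3}\Big\}\Big).
\]
\end{theorem}

Solving the second bound for $\epsilon$ gives the rate.

\begin{corollary}\label{cor:rate}
With $\epsilon$ tuned to a budget of $T$ evaluations, $F^*-F(v^{\hat\pi})=\tilde O\big(\beta/((1-\gamma)^7T^3)\big)$.
\end{corollary}

\subsection{Max-min trade-off and constrained MDPs}
Smoothing transfers Theorem~\ref{thm:main} to the other two criteria of \cite{zhou}.

\begin{corollary}\label{cor:lip}
Let $F$ be concave and $L_0$-Lipschitz in $\|\cdot\|_\infty$ on $\Xc$, and let $0<\epsilon\le L_0H$. An $\epsilon$-optimal softmax policy can be found with $\tilde O(H\min\{m,(L_0H^2/\epsilon)^{2/3}\})$ evaluations.
\end{corollary}

This covers $F(v)=\min_iv_i/c_i$ with $c_i>0$. For one state it recovers the exponent of \cite{kos2}.

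Next consider the CMDP $\max\{v_1^\pi:v_i^\pi\ge b_i,\ i\ge2\}$ with optimal value $v_1^*$. Suppose a bound $\Lambda$ on the $\ell_1$ norm of an optimal multiplier is known. Let $\mathrm{viol}(v)=\max_{i\ge2}(b_i-v_i)_+$. Every policy satisfies $v_1^\pi\le v_1^*+\Lambda\,\mathrm{viol}(v^\pi)$. Hence an $\epsilon$-optimal policy for $F(v)=v_1-(\Lambda+1)\mathrm{viol}(v)$ has optimality gap and violation at most $\epsilon$. Corollary~\ref{cor:lip} applies with $L_0=\Lambda+2$.

For both criteria the resulting rate is $\tilde O(T^{-3/2})$ for the last policy. The $\tilde O(1/T)$ bounds of \cite{zhou} for these criteria concern averages of iterates.

\section{Lower bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ with the following property. Let $T\ge1$, $m\ge2T+3$, $\beta>0$ and $\gamma\in(0,1)$. There is a concave quadratic $F$ that satisfies the assumptions of Section~\ref{sec:prelim} with $L=\beta H$, such that the following holds. For every randomized algorithm making at most $T$ evaluations, there is an MDP with one state and $4T+4$ actions on which its output $\hat\pi$ satisfies
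\[
F^*-F(v^{\hat\pi})\ge\frac{c_1\,\beta}{(1-\gamma)^2\,T^3\log(T+1)}
\]
with probability at least $0.7$.
\end{theorem}

For fixed $\gamma$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case number of evaluations as $\min\{m,(\beta/\epsilon)^{1/3}\}$, up to logarithmic factors. The upper bound is deterministic, so randomization can save only such factors.

\section{Conclusion and future works}
With exact evaluations, the optimal size-independent rate for smooth concave scalarization is $1/T^3$ up to logarithms, and regularized NPG steps attain it. Two questions remain. The upper and lower bounds differ in their powers of $1/(1-\gamma)$. It would also be useful to replace the center rule by one that is cheap to compute.

\appendix

\section{Supporting lemmas}\label{app:support}

\begin{lemma}\label{lem:kl}
If $\pi'$ has full support, then $D(d^\pi\|d^{\pi'})\le HD_{d^\pi}(\pi\|\pi')$.
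\end{lemma}
\begin{proof}
The left side is finite, because $\pi'$ visits every reachable state-action pair. By the chain rule it equals $D_{d^\pi}(\pi\|\pi')$ plus the divergence between the two state marginals. The state marginal of $d^\pi$ is $(1-\gamma)\rho+\gamma P^\top d^\pi$, and similarly for $\pi'$. By joint convexity and data processing, the divergence between the marginals is at most $\gamma D(d^\pi\|d^{\pi'})$. Rearranging gives the claim.
\end{proof}

Write $B_F(u,v)=F(v)+\ip{\nabla F(v)}{u-v}-F(u)\ge0$. The next lemma replaces the usual co-coercivity inequality, which assumes smoothness on all of $\Rb^m$.

\begin{lemma}\label{lem:coco}
For $u,v\in\Xc$, $\|\nabla F(u)-\nabla F(v)\|_1^2\le\bar\beta\,(B_F(u,v)+\epsilon_0)$.
\end{lemma}
\begin{proof}
By continuity we may assume that $u$ and $v$ are interior points. For a large integer $q$, put $v_j=v+j(u-v)/q$ and $\eta_j=\|\nabla F(v_j)-\nabla F(v_{j-1})\|_1\le\beta H/q$.

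Let $\{x,x'\}=\{v_{j-1},v_j\}$ and $\xi=(\eta_j/\beta)\,\mathrm{sign}(\nabla F(x')-\nabla F(x))$. For large $q$ we have $x'+\xi\in\Xc$. Smoothness and concavity give
\[
F(x')+\ip{\nabla F(x')}{\xi}-\tfrac\beta2\|\xi\|_\infty^2\le F(x'+\xi)\le F(x)+\ip{\nabla F(x)}{x'+\xi-x},
\]
so $B_F(x',x)\ge\eta_j^2/(2\beta)$. Adding the two orderings yields $\ip{\nabla F(v_{j-1})-\nabla F(v_j)}{(u-v)/q}\ge\eta_j^2/\beta$. By concavity,
\[
B_F(u,v)\ge\sum_{l=1}^q\ip{\nabla F(v_0)-\nabla F(v_{l-1})}{(u-v)/q}\ge\frac1\beta\sum_{j=1}^q(q-j)\eta_j^2 .
\]
Fix $s\in(0,1)$. Bound $\sum_{j\le(1-s)q}\eta_j$ by Cauchy--Schwarz with weights $q-j$, and bound each remaining $\eta_j$ by $\beta H/q$. Letting $q\to\infty$ gives
\[
\|\nabla F(u)-\nabla F(v)\|_1\le\sqrt{\beta\log(1/s)B_F(u,v)}+s\beta H .
\]
Take $s^2=2^{-I-1}$ and square, using $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\pi^*_\alpha$ attain $F_\alpha^*$, and let $\lambda^*_\alpha=\nabla F(v^{\pi^*_\alpha})$. For all $\lambda\in\Rb^m$:
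\begin{enumerate}
\item[(a)] $\gap_\alpha(\lambda)\ge\|\lambda-\lambda^*_\alpha\|_1^2/\bar\beta$;
\item[(b)] $\hat\pi=\Plan_{\alpha,\delta}(\lambda)$ satisfies $\alpha h^2(d^{\pi^*_\alpha},d^{\hat\pi})\le\gap_\alpha(\lambda)+\delta$;
\item[(c)] $\gap_\alpha(\lambda^*_\alpha)\le\epsilon_0$ and $\gap_\alpha(\nabla F(0))\le\beta H^2/2+\epsilon_0$;
\item[(d)] $\gap_{\alpha'}(\lambda)\le\gap_\alpha(\lambda)+(\alpha-\alpha')\bar H$ for $0<\alpha'\le\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choosing $u=v^{\pi^*_\alpha}$ in the definition of $\psi$ gives
\[
\psi(\lambda)+U_\alpha(\pi^*_\alpha,\lambda)\ge F_\alpha^*+\|\lambda-\lambda^*_\alpha\|_1^2/\bar\beta .
\]
This proves (a). Together with \eqref{eq:fund} for $\pi=\pi^*_\alpha$, it also proves (b).

By Lemma~\ref{lem:coco}, $\psi(\nabla F(v))\le F(v)-\ip{\nabla F(v)}{v}+\epsilon_0$ for every $v\in\Xc$. Hence
\[
\gap_\alpha(\nabla F(v))\le\max_\pi\{F(v)+\ip{\nabla F(v)}{v^\pi-v}-\alpha\Rc(\pi)\}-F_\alpha^*+\epsilon_0 .
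\]
For $v=v^{\pi^*_\alpha}$, first-order optimality over the convex set of visitations shows that the maximum equals $F^*_\alpha$. For $v=0$, smoothness bounds it by $F^*_\alpha+\beta H^2/2$. This proves (c).

Part (d) follows from $G_{\alpha'}\le G_\alpha+(\alpha-\alpha')\bar H$ and $F^*_{\alpha'}\ge F^*_\alpha$.
\end{proof}

The next lemma is a form of the classical Rademacher--Menshov argument.

\begin{lemma}\label{lem:variation}
Let $(c_t)_{t\le N'}$ be real numbers, where $N'\le2^J$. For any $0\le t_1<\dots<t_k\le N'$,
\[
\sum_{i=2}^k(c_{t_i}-c_{t_{i-1}})^2\le2(J+1)\sum_{j=0}^J2^{-j}\sum_{t=1}^{N'}(c_t-c_{t-2^j})^2 .
\]
\end{lemma}
\begin{proof}
Fix $s\in\{0,\dots,2^J-1\}$. Consider the dyadic grid of intervals $(t-2^j,t]$ with $j\le J$ and $t\equiv s\pmod{2^j}$. Each $(t_{i-1},t_i]$ is a disjoint union of grid intervals, at most two of each length. By Cauchy--Schwarz, the left side is at most $2(J+1)$ times the sum of the squared increments over all grid intervals inside $(0,N']$. Now average over $s$. A given interval of length $2^j$ lies in the grid for a fraction $2^{-j}$ of the shifts.
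\end{proof}

\section{Proofs for Section~\ref{sec:framework}}\label{app:stage}

\subsection{Analysis of the center rule}
We use two classical facts. Marginals of a log-concave function are log-concave (Pr\'ekopa \cite{prekopa}). Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$ (Gr\"unbaum's inequality; see \cite{lovasz}).

\begin{lemma}\label{lem:center}
Let $\phi_t(p,\zeta)=\zeta+\ip{g_t}{p}$. Suppose there is $z^*\in Z$ such that, in every round played,
\[
\max_Z\phi_t-\min_Z\phi_t\le M\sigma\qquad\text{and}\qquad \phi_t(z^*)\le\phi_t(z_t)-2\sigma .
\]
Then $C$ always has nonempty interior, and $k$ vectors $f_1,\dots,f_k$ are stored within $N$ rounds. Moreover, there are $e_1,\dots,e_k\in\Rb^n$ and $\hat\omega\in(0,\infty)^n$ with
\begin{equation}\label{eq:witness}
\ip{e_j}{f_i}=0\ \ (i<j),\qquad \ip{e_j}{f_j}\ge\sigma,\qquad \|\hat\omega\|_1\le5\ell,\qquad \sum_{j=1}^k\sum_{i=1}^n\frac{e_{j,i}^2}{\hat\omega_i}\le10 .
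\end{equation}
\end{lemma}

\begin{proof}
For the current map $B$, a compact convex set $C'\subseteq Z$ and $w'\in(0,\infty)^n$, define
\[
W(C',w')=\frac1{\vol(BZ)}\int_{BC'}e^{-k\varphi_{C',w'}(u)}\,du .
\]
This quantity is monotone in $C'$. Our potential is $W(C,w)$ with $w=1/\omega$.

\emph{Step 1: changing the weights.} We claim that
\begin{equation}\label{eq:prod}
W(C,w')\le W(C,w)\exp\Big(k\sum_i\bar p_i\Big(\frac{w_i'}{w_i}-1\Big)\Big)\qquad\text{for all }w'\in(0,\infty)^n .
\end{equation}
Since $D$ is jointly convex, $\varphi_{C,w'}(u)$ is jointly convex in $(u,w')$. By Pr\'ekopa's theorem, $\Phi(w')=\log W(C,w')$ is concave. Using $z(u)$ as a feasible point in \eqref{eq:fiber} for $w'$, and then Jensen's inequality under $\nu$, gives
\[
\Phi(w')\ge\Phi(w)+k\sum_i\bar p_i\log(w_i'/w_i).
\]
This differentiable minorant touches $\Phi$ at the interior point $w$. Hence any supergradient of $\Phi$ at $w$ equals its gradient $(k\bar p_i/w_i)_i$. The supergradient inequality is \eqref{eq:prod}.

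\emph{Step 2: a cut multiplies the potential by at most $e^{-1/4}$.} The set $\mathcal P=\{p\in\Delta([n]):D(p\|\bar p)\le2/k\}$ is compact and convex. Since \eqref{eq:test} has no solution, the minimax theorem gives
\[
\sup_{c\in\Rb^j}\ \min_{p\in\mathcal P}\Big\langle g-\sum_ic_if_i,\ p-\bar p\Big\rangle
=\min\{\ip{g}{p-\bar p}:\ p\in\mathcal P,\ \ip{f_i}{p-\bar p}=0\ \forall i\}>-\sigma .
\]
Choose $c$ so that $\varrho=g-\sum_ic_if_i$ satisfies $\ip{\varrho}{p-\bar p}>-\sigma$ on $\mathcal P$. Put
\[
C_\varrho=\{(p,\zeta)\in C:\ip{\varrho}{p-\bar p}\le-\sigma\}.
\]
For $\eta\ge0$ let $w_i'=w_ie^{-\eta\varrho_i}/\sum_l\bar p_le^{-\eta\varrho_l}$. Then $W(C,w')\le W(C,w)$ by \eqref{eq:prod}. On $C_\varrho$ we have $D(p\|w)\ge D(p\|w')+\xi(\eta)$, where
\begin{align*}
\xi(\eta)&=\eta\sigma-\eta\ip{\varrho}{\bar p}-\log\sum_l\bar p_le^{-\eta\varrho_l}\\
&=\min_{p\in\Delta([n])}\big\{D(p\|\bar p)+\eta(\ip{\varrho}{p-\bar p}+\sigma)\big\}.
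\end{align*}
Therefore $W(C_\varrho,w)\le e^{-k\xi(\eta)}W(C,w)$. The minimax theorem, applied on the face of the simplex that supports $\bar p$, gives
\[
\sup_{\eta\ge0}\xi(\eta)=\inf\{D(p\|\bar p):\ip{\varrho}{p-\bar p}\le-\sigma\}\ge2/k .
\]
It follows that $W(C_\varrho,w)\le e^{-2}W(C,w)$.

Let $C^+$ be the set after the cut, and let $\bar u=B\bar z=\Eb_\nu u$. For $u=B(p,\zeta)$,
\[
\zeta-\bar\zeta+\ip{g}{p-\bar p}=\ip{(1,c)}{u-\bar u}+\ip{\varrho}{p-\bar p}.
\]
Over any $u$ with $\ip{(1,c)}{u-\bar u}\ge0$, the fiber of $C^+$ is thus contained in the fiber of $C_\varrho$. The remaining $u$ have $\nu$-measure at most $1-1/e$, because $\nu$ is log-concave. Hence
\[
W(C^+,w)\le(1-e^{-1}+e^{-2})\,W(C,w)\le e^{-1/4}\,W(C,w).
\]

\emph{Step 3: the effect of a store.} First replace $\omega$ by $\omega'=\max(\omega,\bar p)$. In every coordinate, $\bar p_i(\omega_i/\omega_i'-1)=\omega_i-\omega_i'$. By \eqref{eq:prod}, the potential is multiplied by at most $\exp(-k(\|\omega'\|_1-\|\omega\|_1))$.

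Next append the new coordinate to $B$, obtaining $B'$. Let $l$ be the length of the longest chord of $B'Z$ in the new direction. The new integrand at $(u,u')$ is at most the old integrand at $u$, so the integral grows by a factor of at most $l$. The chord length is a nonnegative concave function on $BZ\subset\Rb^{j+1}$ with maximum $l$. Comparison with a cone gives $\vol(B'Z)\ge l\,\vol(BZ)/(j+2)$. Appending the coordinate therefore multiplies the potential by at most $j+2\le k+1$.

\emph{Step 4: counting rounds.} By the two hypotheses, the set $z^*+(Z-z^*)/M$ survives every cut. So $C$ keeps a nonempty interior. Since $-2\log n\le D(p\|1/\omega)\le0$, the potential starts at most $n^{2k}$ and never falls below $M^{-(k+1)}$. After $N_c$ cuts and at most $k$ stores, Steps 2 and 3 give
\[
\frac{N_c}4+k(\|\omega\|_1-1)\le2k\log n+k\log(k+1)+(k+1)\log M\le2k\ell .
\]
Both terms on the left are nonnegative. Thus $N_c\le8k\ell$ and $\|\omega\|_1\le1+2\ell$. As $\ell\ge1$, the $k$th store occurs within $N$ rounds.

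\emph{Step 5: the witnesses.} Let $\bar p_j,p_j'$ be the vectors in \eqref{eq:test} at the $j$th store, and let $\omega$ have its final value. Coordinatewise, put
\[
e_j=\bar p_j-p_j',\qquad \tau_j=\sqrt{p_j'}-\sqrt{\bar p_j},\qquad \hat\omega=\omega+\sum_j\tau_j^2 .
\]
The first two claims in \eqref{eq:witness} are part of \eqref{eq:test}. Also $\sum_j\|\tau_j\|_2^2\le\sum_jD(p_j'\|\bar p_j)\le2$, so $\|\hat\omega\|_1\le3+2\ell\le5\ell$. Finally, $\bar p_j\le\omega$ gives
\[
e_j^2=\tau_j^2\,(2\sqrt{\bar p_j}+\tau_j)^2\le5\tau_j^2(\bar p_j+\tau_j^2)\le5\tau_j^2\,\hat\omega .
\]
Dividing by $\hat\omega$ and summing proves the last claim.
\end{proof}

\subsection{Analysis of the line search}
\begin{lemma}\label{lem:search}
The output $(y,\pi)$ of $\mathrm{Search}(\bar y,z)$ satisfies
\[
\Lc(\pi,z)\ge\Lc(\pi,y),\qquad \Lc(\pi,\bar y)\ge\Lc(\pi,y)-\frac{\sigma}{4N}.
\]
\end{lemma}
\begin{proof}
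Since $\Lc(\pi,\cdot)$ is affine, the claims read $(1-\theta)\chi(\theta)\ge0$ and $\theta\chi(\theta)\le\sigma/(4N)$. Both are immediate in the two endpoint cases.

In the bisection case the first claim holds by construction. Let $h_0$ be the $h$-distance between the visitations of $\pi^{\theta_-}$ and $\pi^{\theta_+}$. By \eqref{eq:vh},
\[
0\le\chi(\theta_+)-\chi(\theta_-)=\ip{\lambda(z)-\lambda(\bar y)}{v^{\pi^{\theta_+}}-v^{\pi^{\theta_-}}}\le2RH\min\{1,h_0\}.
\]
Apply \eqref{eq:fund} at each endpoint, with the policy of the other endpoint as $\pi$. Adding the two inequalities gives
\[
2\alpha h_0^2\le(\theta_+-\theta_-)(\chi(\theta_+)-\chi(\theta_-))+2\delta\le4\delta .
\]
Hence $\chi(\theta_+)\le2RH\sqrt{2\delta/\alpha}\le\sigma/(4N)$ by \eqref{eq:params}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stage}}
The number of macro steps follows from the definition of Search. Write $\Lc_t=\Lc(\pi_t,y_t)$ and $x_t=d^{\pi_t}$. By \eqref{eq:fund} and the definition of $Z$,
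\[
\gap_\alpha(\lambda(y_t))\le\Lc_t+\delta-F_\alpha^* .
\]
Since $\delta\le\sigma/2$, it suffices to show that $\Lc_t\le F^*_\alpha+5\sigma/2$ for some $t$. Suppose instead that
\begin{equation}\label{eq:contra}
\Lc_t>F^*_\alpha+5\sigma/2\qquad\text{for $t=0$ and for every round played.}
\end{equation}

\emph{Step 1: Lemma~\ref{lem:center} applies.} By Lemma~\ref{lem:dual}(a), $\lambda^*_\alpha=\lambda(p^*)$ for some $p^*\in\Delta([n])$. The function $G_\alpha$ is $H$-Lipschitz in $\|\cdot\|_1$. For every $p$, this gives
\[
\big|\psi(\lambda(p))-\psi(\lambda^\circ)-\gap_\alpha(\lambda(p))+\gap_\alpha(\lambda^\circ)\big|\le RH .
\]
Gaps are nonnegative, and $\gap_\alpha(\lambda^*_\alpha)\le\epsilon_0\le\sigma/2$. Hence $z^*=(p^*,\psi(\lambda^*_\alpha))$ lies in $Z$. The same display shows that $\zeta\ge\psi(\lambda^\circ)-RH-7\sigma$ on $Z$. So $\zeta$ varies by at most $2RH+8\sigma$ on $Z$, and $\phi_t$ varies by at most $4RH+8\sigma=M\sigma$. By Lemma~\ref{lem:search} and \eqref{eq:contra},
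\[
\Lc(\pi_t,z^*)\le F^*_\alpha+\sigma/2\le\Lc_t-2\sigma\le\Lc(\pi_t,z_t)-2\sigma .
\]
The function $\Lc(\pi_t,\cdot)$ differs from $\phi_t$ by a constant, so the hypotheses of Lemma~\ref{lem:center} hold.

The rule therefore stores $f_i=g_{t_i}$ at times $t_1<\dots<t_k=:N'\le N$. These vectors are linearly independent and lie in the $m$-dimensional space $\{(v,-v):v\in\Rb^m\}$. If $k>m$, this is already a contradiction. From now on assume the second condition in \eqref{eq:kcond}.

\emph{Step 2: movement of the visitations.} Apply \eqref{eq:fund} at $y_{t-2^j}$ with $\pi=\pi_t$:
\[
\alpha h^2(x_t,x_{t-2^j})\le\Lc_{t-2^j}-\Lc(\pi_t,y_{t-2^j})+\delta .
\]
Multiply by $2^{-j}$ and sum over $j$. The weights sum to less than $2$, and $\Lc(\pi_t,\cdot)$ is affine. The definition of $\bar y_t$ and Lemma~\ref{lem:search} then give
\[
\alpha\sum_{j=0}^J2^{-j}h^2(x_t,x_{t-2^j})\le\sum_{j=0}^J2^{-j}(\Lc_{t-2^j}-\Lc_t)+\frac\sigma N .
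\]
The sum $\sum_{t=1}^{N'}(\Lc_{t-2^j}-\Lc_t)$ telescopes to at most $2^j$ terms of the form $\Lc_0-\Lc_t$. Each is at most $7\sigma$, by \eqref{eq:contra} and $\Lc_0\le F_\alpha^*+7\sigma$. Therefore
\[
\sum_{j=0}^J2^{-j}\sum_{t=1}^{N'}h^2(x_t,x_{t-2^j})\le8(J+1)\frac\sigma\alpha .
\]
For each $(s,a)$, apply Lemma~\ref{lem:variation} to $c_t=\sqrt{x_t(s,a)}$ in two ways. First use the times $t_1,\dots,t_k$. Then use time $0$ and a time at which $c_t$ is largest. Let $q(s,a)=\max_{0\le t\le N'}x_t(s,a)$. Summing over $(s,a)$ gives
\begin{equation}\label{eq:movement}
\sum_{i=2}^kh^2(x_{t_i},x_{t_{i-1}})\le\Gamma,\qquad \|q\|_1\le2\|x_0\|_1+2\|\sqrt q-\sqrt{x_0}\|_2^2\le2+2\Gamma .
\end{equation}
Pairs $(s,a)$ with $q(s,a)=0$ play no role, and we discard them.

\emph{Step 3: the determinant.} We have $g_t=Ax_t$, where the rows of $A$ are the vectors $\pm RHr_i$. Its entries are at most $RH$ in absolute value. With $e_j$ and $\hat\omega$ from \eqref{eq:witness}, define
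\[
E=\big[e_j/\sqrt{\hat\omega}\big]_{j=2}^k,\qquad
\tilde A=\mathrm{diag}(\sqrt{\hat\omega})\,A\,\mathrm{diag}(\sqrt q),\qquad
X=\big[(x_{t_i}-x_{t_{i-1}})/\sqrt q\big]_{i=2}^k ,
\]
where the brackets list columns. For $0\le x,x'\le q$ we have $(x-x')^2\le4q(\sqrt x-\sqrt{x'})^2$. Together with \eqref{eq:witness} and \eqref{eq:movement}, this gives
\[
\|E\|_F^2\le10,\qquad \|\tilde A\|_F^2\le R^2H^2\cdot5\ell\cdot(2+2\Gamma),\qquad \|X\|_F^2\le4\Gamma .
\]
The $(j,i)$ entry of $E^\top\tilde AX$ is $\ip{e_j}{f_i-f_{i-1}}$. It vanishes for $i<j$ and is at least $\sigma$ for $i=j$. So $\det(E^\top\tilde AX)\ge\sigma^{k-1}$.

Let $s_i(\cdot)$ denote singular values in decreasing order. Horn's inequality \cite{horn} states that $\prod_{i\le r}s_i(YY')\le\prod_{i\le r}s_i(Y)s_i(Y')$. Applying it twice, and then the AM--GM inequality to the squared singular values of each factor, gives
\[
\sigma\le\Big(\prod_{i=1}^{k-1}s_i(E)\,s_i(\tilde A)\,s_i(X)\Big)^{1/(k-1)}\le\frac{\|E\|_F\|\tilde A\|_F\|X\|_F}{(k-1)^{3/2}} .
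\]
With $R^2=7\bar\beta\sigma$, this yields $(k-1)^3\le2800\,\ell\bar\beta H^2\Gamma(1+\Gamma)/\sigma$, contradicting \eqref{eq:kcond}. \qed

\section{Proofs for Section~\ref{sec:apps}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters.} Since $\epsilon\le\beta H^2\le LH$, we have $1\le I=O(\iota)$ and $\sigma_I\le\epsilon/2$. Also $2\epsilon_0=\sigma_I\le\sigma_i\le\beta H^2$ for $i\le I$, and $\bar\beta=O(\beta\iota)$. In every stage $\log M=O(\iota)$. Because $k\le m+1$, it follows that $\ell=O(\iota)$ and $J=O(\iota)$, with constants that do not depend on $c_0$.

From $\sigma_i/\alpha_i\le\bar H$ and $1/\alpha_i\le2\bar H/\epsilon$ we get $\Gamma(1+\Gamma)/\sigma_i=O(\iota^4\bar H^2/\epsilon)$. The right side of the second condition in \eqref{eq:kcond} is thus $O(\iota^6\kappa)$. For a large enough absolute constant $c_0$, condition \eqref{eq:kcond} holds in every stage.

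\emph{Dual accuracy.} We show by induction that $\gap_{\alpha_i}(\lambda_i)\le3\sigma_i$. The case $i=0$ follows from Lemma~\ref{lem:dual}(c). For $i\ge1$, Lemma~\ref{lem:dual}(d) gives
\[
\gap_{\alpha_i}(\lambda_{i-1})\le3\sigma_{i-1}+(\sigma_{i-1}-\sigma_i)=7\sigma_i ,
\]
and Proposition~\ref{prop:stage} completes the step.

\emph{The returned policy.} Let $\alpha=\alpha_I=\epsilon/(2\bar H)$. By Lemma~\ref{lem:dual}(b),
\[
h^2(d^{\pi_\alpha^*},d^{\hat\pi})\le\frac{4\sigma_I}{\alpha}\le\frac{\epsilon^2}{4L^2H^2}.
\]
By \eqref{eq:vh}, $F(v^{\hat\pi})\ge F(v^{\pi^*_\alpha})-\epsilon/2$. Moreover $F(v^{\pi_\alpha^*})\ge F^*_\alpha\ge F^*-\alpha\bar H=F^*-\epsilon/2$. So $\hat\pi$ is $\epsilon$-optimal.

\emph{Cost.} There are $O(\iota)$ stages, each with $O(k\iota)$ rounds. By \eqref{eq:params}, $\log(LH/\delta)=O(\iota)$ and $R=O(L\sqrt\iota)$. Each round therefore uses $O(\iota)$ macro steps. By Lemma~\ref{lem:dual}(a), every weight vector passed to $\Plan$ is within $\ell_1$ distance $2R$ of some $\lambda^*_\alpha$, so its norm is at most $L+2R$. By \eqref{eq:micro}, each macro step costs $O(H\iota)$ evaluations. The total is $O(Hk\iota^4)$.
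\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Let $q=2+\log m$, so that $m^{1/q}\le e$. Let $\mu=\epsilon/L_0^2$, and define the Moreau envelope
\[
F_\mu(v)=\max_{u\in\Xc}\Big\{F(u)-\frac{\|u-v\|_q^2}{2\mu}\Big\}.
\]
On $\Xc$ we have $F\le F_\mu\le F+\mu L_0^2/2=F+\epsilon/2$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in $\|\cdot\|_q$. Hence $F_\mu$ is concave and $(q-1)/\mu$-smooth in that norm. It is therefore $\beta$-smooth in $\|\cdot\|_\infty$ with $\beta=e^2(q-1)L_0^2/\epsilon$. On $\Xc$ it also satisfies $\|\nabla F_\mu\|_1\le e^2H/\mu\le\beta H$. Apply Theorem~\ref{thm:main} to $F_\mu$ with accuracy $\epsilon/2$.
\end{proof}

\section{Proof for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} In this proof let
\[
n=2T+2,\qquad \ell_0=8\log(20n^2),\qquad \mu=\frac1{2000n^2},\qquad b=\frac{\mathbf 1}{\sqrt n}\in\Rb^n .
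\]
Fix an $n\times n$ orthogonal matrix $Y$ whose entries are at most $\sqrt{2/n}$ in absolute value, such as the normalized Hartley matrix. For an orthogonal matrix $O$, put $A=\sqrt{n/\ell_0}\,Y(\mathrm{Id}-O)$.

The MDP has one state and actions $(j,\pm)$ for $j\in[n]$. Its rewards are
\[
r_i(j,\pm)=\tfrac12(1\pm A_{ij})\quad(i\le n),\qquad r_{n+1}(j,\pm)=\tfrac12(1\pm1),
\]
and any further rewards are zero. Call $O$ \emph{valid} if $|A_{ij}|\le1$ for all $i,j$. With $\bar v_i=2v_i/H-1$, define
\[
F(v)=\frac{\beta H^2}8\Big(\frac{\mu}{\ell_0\sqrt n}\,\bar v_{n+1}-\frac1n\sum_{i=1}^n\bar v_i^2\Big).
\]
This function does not depend on $O$. It is concave and $\beta$-smooth, and $\|\nabla F\|_1\le\beta H$ on $\Xc$.

A policy determines a vector $x$ by $x_j=\pi(j,+)-\pi(j,-)$. Every $x$ with $\|x\|_1\le1$ arises in this way, and
\[
F(v^\pi)=\frac{\beta H^2}{8\ell_0}\,\Psi(x),\qquad \Psi(x)=\mu\ip{b}{x}-\|(\mathrm{Id}-O)x\|_2^2 .
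\]

\emph{The determinant is hidden.} Let $O$ be Haar distributed, and fix the random seed of the algorithm. On answers that come from no valid instance, extend the algorithm arbitrarily within its budget. The answer to an evaluation $(\pi,\lambda,c)$ is determined by $Ax$ and $A^\top\lambda_{1:n}$. It thus costs one product with $O$ and one with $O^\top$. One more product determines $\Psi(\hat x)$ for the output $\hat x$. In total there are at most $2T+1=n-1$ adaptive products.

A product $Ox$ fixes the action of $O$ on $x$. A product $O^\top y$ fixes its action on the vector $O^\top y$. By induction and invariance of Haar measure, conditionally on the answers $O$ is uniform among the orthogonal matrices with a prescribed action on a subspace of dimension at most $n-1$. That law is invariant under right multiplication by a reflection that fixes the subspace pointwise. So $\det O$ is conditionally uniform on $\{\pm1\}$. Hence $\Psi(\hat x)$ has the same law given $\det O=1$ as given $\det O=-1$. This remains true after averaging over the seed.

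\emph{The case $\det O=1$.} In this paragraph $\pi$ denotes the circle constant. The eigenvalues of $O$ are $e^{\pm\mathrm i\theta_j}$ with $\theta_1,\dots,\theta_{n/2}\in[0,\pi]$. The angles have intensity \cite{meckes}
\[
\frac1{2\pi}\Big(n-1+\frac{\sin((n-1)\theta)}{\sin\theta}\Big)\le\frac n\pi .
\]
Let $\mathcal E$ be the event that all angles exceed $\theta_0=\pi/(20n)$. It has probability at least $19/20$. The law of $O$ and the event $\mathcal E$ are invariant under orthogonal conjugation, and $|1-e^{\mathrm i\theta}|\ge2\theta/\pi$. Therefore
\[
\Eb\big[\|(\mathrm{Id}-O)^{-\top}b\|_2^2\,;\mathcal E\big]=\frac1n\Eb\big[\|(\mathrm{Id}-O)^{-1}\|_F^2\,;\mathcal E\big]\le\frac1\pi\int_{\theta_0}^\infty\frac{\pi^2}{2\theta^2}\,d\theta=10n .
\]
By Markov's inequality, $\|(\mathrm{Id}-O)^{-\top}b\|_2^2\le200n$ with probability at least $0.9$. On that event, for every $x$,
\[
\Psi(x)\le\frac{\mu^2}4\|(\mathrm{Id}-O)^{-\top}b\|_2^2\le\frac{\mu}{40n}.
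\]

\emph{The case $\det O=-1$.} Each of the following three events has probability at least $0.9$.
\begin{enumerate}
\item $\Psi(\hat x)\le\mu/(40n)$. This follows from the previous two paragraphs.
\item $\max_{\|x\|_1\le1}\Psi(x)\ge\mu/(10n)$. Since $n$ is even, $O$ fixes a unit vector. Choose such a vector $u$ uniformly at random. By conjugation invariance, $u$ is uniform on the sphere. The density of $\sqrt n\ip{b}{u}$ is at most $1/2$, so $|\ip{b}{u}|\ge1/(10\sqrt n)$ with probability at least $0.9$. Take $x=\pm u/\sqrt n$.
\item $O$ is valid. Each entry of $YO$ is distributed as a coordinate of a uniform unit vector. It exceeds $s=\sqrt{2\log(20n^2)/n}$ in absolute value with probability at most $2e^{-ns^2/2}=1/(10n^2)$. If no entry does, then $|A_{ij}|\le2s\sqrt{n/\ell_0}=1$.
\end{enumerate}
All three hold with probability at least $0.7$. By averaging, there is a valid $O$ on which, with probability at least $0.7$ over the seed,
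\[
F^*-F(v^{\hat\pi})\ge\frac{\beta H^2}{8\ell_0}\cdot\frac{3\mu}{40n}\ge\frac{c_1\beta H^2}{T^3\log(T+1)} .\qedhere
\]
\end{proof}

\end{document}
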